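# Consensus of Failed Clusterings under the Nested Matrix-Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be recovered from the nested matrix-tensor model when each view is clustered separately and only the results are combined. We assume that every view lies below its spectral threshold, so that each clustering is asymptotically no better than a random guess. We show that their consensus nevertheless recovers the classes once the number of views per individual exceeds an explicit constant. We determine this constant, the limiting spectrum of the consensus matrix, and the alignment of its dominant eigenvector with the labels. The results hold even if each view discloses only its partition, which multiplies the critical number of views by at most $\pi^2/4$. The known performance curve of the unfolding method reappears as a limiting case.

## 1 Introduction

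Modern datasets often describe the same individuals through many sensors or sources. A common way to cluster such data is *late fusion*: each source is clustered on its own, and the partitions are then reconciled (Strehl & Ghosh, 2002; Fred & Jain, 2005). The usual justification is that many moderately accurate partitions make one accurate partition. In high dimension this reasoning meets an obstacle. Below the BBP threshold (Baik et al., 2005), the accuracy of spectral clustering tends to $1/2$.

The nested matrix-tensor model of Seddik et al. (2023) is a natural setting in which to examine this. The $m$ slices of the observed tensor are

$$X_k=h_kM+W_k,\qquad M=\beta\,xy^\top+Z\in\mathbb R^{p\times n}.\tag{1}$$

Here $y$ carries the labels of $n$ individuals, $Z$ is their dispersion around the class centers, and $W_k$ is the noise of view $k$. The three dimensions are comparable. Seddik et al. (2023) analyzed the best rank-one approximation of this tensor, and Lebeau et al. (2024) measured the gap between that method and the unfolding method. Both methods pool the views before clustering. We ask what happens in the opposite order: *if every view fails on its own, can the consensus of the failed clusterings succeed?*

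Two features of (1) decide the answer. First, a failed clustering keeps a correlation of order $n^{-1/2}$ with the labels, and $m=\Theta(n)$ is exactly the scale at which such correlations add up. Second, the views share $Z$, so they tend to make the same mistakes. Our contributions are as follows.

- We compute, in operator norm, the second moment given $M$ of the output of one failed view (Theorem 1).
- We derive the limiting spectral distribution of the consensus matrix, its phase transition and its alignment with the labels (Theorems 2 and 3). This covers eigenvectors, partitions and intermediate quantizations.
- We deduce the cost of reporting partitions only, guarantees on the clustering accuracy, and the gap with the unfolding method (Propositions 1 and 2, Theorem 4).

**Related work.** Averaging local eigenprojectors is a standard form of distributed PCA (Garber et al., 2017; Fan et al., 2019). The closest analysis is that of Li et al. (2025). They consider independent machines, let the dimension diverge before the number of machines, and find that this estimator loses the signal below the local threshold. They repair it with further rounds of communication. We keep a single round and let the number of views grow with the dimension. Sharp thresholds for views that are processed jointly are obtained by Yang et al. (2026). To our knowledge, no earlier work locates the transition for a consensus of subcritical, dependent clusterings.

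Bloemendal et al. (2016) proved that a subcritical spike biases the eigenvectors near the edge at scale $n^{-1/2}$. Their deformations have finite rank. Given $M$, our views are deformations of extensive rank, for which eigenvector overlaps were studied by Allez & Bouchaud (2014) and Benigni (2020). The principle that an entrywise nonlinearity acts as a linear map plus noise is also well known (Cheng & Singer, 2013; Liao et al., 2021; Wang et al., 2024). Here we establish it for a discontinuous function of a singular vector.

**Proofs.** The proofs are in the appendix. The numerical values in Section 4 are evaluations of our formulas.

## 2 Consensus and Random Matrix Theory

### 2.1 General Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\mathsf g$ for a standard normal variable. The constant $C$ does not depend on $n$ and may change from line to line. A *noise matrix* is a $p\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries. Throughout,

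$$p/n\to c\in(0,\infty),\qquad m/n\to\gamma\in(0,\infty),\qquad \kappa=\sqrt c .$$

Limits of random quantities are in probability. An event has *overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$. The notation $\tilde O(a_n)$ stands for a quantity bounded by $a_n\log^Cn$ with overwhelming probability.

### 2.2 Reports and Consensus Matrices

Let $u_k$ be the dominant right singular vector of $X_k$, with a uniformly random sign. The *report* of view $k$ and the *consensus matrix* are

$$s_k=\frac1{\sqrt n}f(\sqrt n\,u_k),\qquad S=\sum_{k=1}^ms_ks_k^\top,$$

where $f$ acts entrywise. We assume that $f$ is odd and is the sum of a Lipschitz function and a step function with finitely many jumps. We normalize it by $\mathbb E[\mathsf gf(\mathsf g)]=1$ and set

$$\omega=\mathbb E[f(\mathsf g)^2]-1\ge0 .$$

The consensus estimator $\hat y$ is the dominant unit eigenvector of $S$.

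*Example.* For *soft reports*, $f(t)=t$ and $\omega=0$. For *hard reports*, $f=\sqrt{\pi/2}\,\operatorname{sign}$ and $\omega=\pi/2-1$. In the second case, $S_{ij}$ is proportional to the number of views that put $i$ and $j$ together minus the number that separate them. This is the centered co-association matrix of ensemble clustering.

### 2.3 Random Matrix Tools

Let $N$ be a noise matrix. The limiting spectral distribution of $N^\top N$ is the Marchenko–Pastur law

$$\mu(d\lambda)=[1-c]^+\delta_0+\frac{\sqrt{[(\lambda_+-\lambda)(\lambda-\lambda_-)]^+}}{2\pi\lambda}\,d\lambda,\qquad\lambda_\pm=(1\pm\kappa)^2.$$

The function $\xi(t)=(1+t)(c+t)/t$ increases on $[\kappa,\infty)$, where it satisfies

$$\int\frac{\mu(d\lambda)}{\xi(t)-\lambda}=\frac1{1+t}.\tag{2}$$

We use the following known facts.

**(F1)** (Benaych-Georges & Nadakuditi, 2012.) Let $A=\theta xy^\top+N$ with unit vectors $x,y$. If $\theta^2\le\kappa$, the largest eigenvalue of $A^\top A$ tends to $\lambda_+$. If $\theta^2>\kappa$, it tends to $\xi(\theta^2)$, the second tends to $\lambda_+$, and the squared inner product of the dominant eigenvector with $y$ tends to $(\theta^4-c)/(\theta^4+\theta^2)$. By Gaussian concentration, fixed deviations of these eigenvalues have exponentially small probability.

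**(F2)** (Johnstone, 2001; Bai & Silverstein, 2004.) If $c$ is replaced by $p/n$, then $\|N\|=1+\kappa+O_{\mathbb P}(n^{-2/3})$. Moreover, locally uniformly in $z>\lambda_+$,
$$\tfrac1n\operatorname{Tr}(z-N^\top N)^{-1}=\int(z-\lambda)^{-1}d\mu+O_{\mathbb P}(1/n).$$

The entries of a report are dependent, and we control its quadratic forms only at a slow rate. The next lemma shows that any polynomial rate is enough.

**Lemma 1.** *Let $s_1,\dots,s_m$ be i.i.d. vectors in $\mathbb R^n$ with $\|s_1\|\le C$. Put $S=\sum_ks_ks_k^\top$ and $\Sigma=n\mathbb E[s_1s_1^\top]$, and suppose $\|\Sigma\|\le C$. Assume that for some $\delta>0$, uniformly over deterministic symmetric $F$,*

$$\big|s_1^\top Fs_1-\tfrac1n\operatorname{Tr}F\Sigma\big|\le n^{-\delta}\|F\|\quad\text{with overwhelming probability.}\tag{3}$$

*Let $b(w)=1+\frac1m\operatorname{Tr}\Sigma(w-\Sigma)^{-1}$ and $\Psi_n(w)=\frac mnwb(w)$. Fix $w>0$ such that $\operatorname{dist}(w,\operatorname{sp}\Sigma)$, $b(w)$ and $\Psi_n'(w)$ are all at least $1/C$, and put $z=\Psi_n(w)$.*

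*Then, with probability tending to one, $z\notin\operatorname{sp}S$, and $S$ has as many eigenvalues above $z$ as $\Sigma$ has above $w$. Furthermore, the matrix*
$$\Delta=(z-S)^{-1}-\frac wz(w-\Sigma)^{-1}$$
*satisfies $\frac1n\operatorname{Tr}\Delta\to0$, and $a^\top\Delta a\to0$ for every deterministic unit vector $a$.*

*Proof.* See Appendix C. ∎

For linear images of vectors with independent entries, the eigenvalue count is the exact separation theorem of Bai & Silverstein (1999). Related results for dependent entries, under different concentration assumptions, are due to Chafaï & Tikhomirov (2018) and Wang et al. (2024).

## 3 Main Results

In (1), let $x$ be a deterministic unit vector, let $y\in\{\pm n^{-1/2}\}^n$ be deterministic, and let $Z,W_1,\dots,W_m$ be independent noise matrices. We take $|h_k|=h>0$ with arbitrary signs, and put $\tau=h^2/(1+h^2)$. Up to a scalar factor, each view has the form

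$$X=\sqrt\tau\,M+\sqrt{1-\tau}\,W=\sqrt\tau\beta\,xy^\top+N,\tag{4}$$

where $W$ and $N$ are noise matrices. We assume from now on that

$$\kappa<\beta^2<\kappa/\tau.\tag{5}$$

By (F1), spectral clustering would then succeed on $M$, but each view is subcritical.

Let $\lambda_1\ge\dots\ge\lambda_n$ and $v_1,\dots,v_n$ be the eigenvalues and eigenvectors of $M^\top M$. Then

$$\lambda_1\to\xi:=\xi(\beta^2),\qquad\langle v_1,y\rangle^2\to\zeta_M:=\frac{\beta^4-c}{\beta^2(1+\beta^2)}.$$

### 3.1 The Report of a Single View

Define

$$\phi(\lambda)=(1-\tau)\,\frac{(\kappa+\tau)^2+\tau\lambda}{\big((\kappa+\tau)(1+\kappa\tau)-\tau\lambda\big)^2},\qquad\phi_\omega=\phi+\omega.\tag{6}$$

The function $\phi$ is positive and increasing from $0$ up to its pole $\lambda_\star=\xi(\kappa/\tau)$. By (5), $\lambda_+<\xi<\lambda_\star$.

**Theorem 1 (Second Moment of a Report).** *Under (5),*

$$\big\|\,n\,\mathbb E[s_1s_1^\top\mid M]-\phi_\omega(M^\top M)\big\|\to0 .$$

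*Proof.* See Appendix A. ∎

Thus $u_1$ has mean squared alignment about $\phi(\lambda_j)/n$ with $v_j$. Summing over $j$ gives $\int\phi\,d\mu=1$. The informative direction $v_1$ receives the largest weight, but it competes with the leading directions of the shared dispersion. Quantization adds the isotropic term $\omega I_n$.

### 3.2 Spectrum of the Consensus Matrix

For $w>\phi_\omega(\lambda_+)$, set

$$\Psi(w)=w\Big(\gamma+\int\frac{\phi_\omega}{w-\phi_\omega}\,d\mu\Big),\qquad\text{so that}\qquad\Psi'(w)=\gamma-\int\Big(\frac{\phi_\omega}{w-\phi_\omega}\Big)^2d\mu .$$

Because $\mu$ has a square-root edge, $\Psi'$ increases from $-\infty$ to $\gamma$. Let $w_c$ be its unique zero.

**Theorem 2 (Limiting Spectral Distribution).** *The empirical spectral distribution of $S$ converges weakly to the law $\nu$ determined by*

$$\int\frac{\nu(dt)}{\Psi(w)-t}=\frac w{\Psi(w)}\int\frac{d\mu}{w-\phi_\omega},\qquad w>w_c .$$

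*The right edge of $\nu$ is $\Psi(w_c)$.*

*Proof.* See Appendix D. ∎

We can now answer the question of the introduction.

**Theorem 3 (Spike Behavior).** *For $r=1,2$, let*

$$\gamma_r=\int\left(\frac{\phi(\lambda)+\omega}{\phi(\xi)-\phi(\lambda)}\right)^r\mu(d\lambda).$$

*If $\gamma>\gamma_2$, the largest eigenvalue of $S$ is isolated and tends to $(\phi(\xi)+\omega)(\gamma+\gamma_1)$. Otherwise it tends to $\Psi(w_c)$. In both cases,*

$$\langle\hat y,y\rangle^2\ \longrightarrow\ \zeta=\zeta_M\,\frac{[\gamma-\gamma_2]^+}{\gamma+\gamma_1}.$$

*Proof.* See Appendix D. ∎

The critical ratio $\gamma_2$ is finite on the whole region (5). As $\gamma\to\infty$, the alignment tends to $\zeta_M$. Sufficiently many failed partitions therefore give the same alignment as spectral clustering of the unobserved matrix $M$.

**Proposition 1 (Phase Transition).** *Fix $c$ and $\beta$, and write $\gamma_2=\gamma_2(\omega)$.*

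1. *For every admissible $\tau$, we have $\gamma_2(0)\le\gamma_2(\omega)\le(1+\omega)^2\gamma_2(0)$.*
2. *As $\tau\uparrow\kappa/\beta^2$, we have $\gamma_2=\Theta\big((\kappa-\tau\beta^2)^4\big)$.*
3. *As $\tau\downarrow0$,*
$$\gamma_2\sim\left(\frac{c\,(1+\omega)}{(1+2\kappa)\,\tau}\right)^2\frac{\beta^4}{(1+\beta^2)^2(\beta^4-c)}.$$

*Proof.* See Appendix E. ∎

In particular, hard reports need at most $\pi^2/4\approx2.47$ times as many views as soft reports. This factor is attained in the limit of weak views.

*Remark.* The ratio $\gamma_2$ is the threshold of the estimator $\hat y$. We do not claim that it is optimal among all functions of the reports.

## 4 Performance Gaps in Multi-View Clustering

We first turn the alignment into a proportion of correctly labeled individuals, counted up to a global exchange of the two classes.

**Theorem 4 (Performance of Consensus Clustering).** *With soft reports, the accuracy of $\operatorname{sign}(\hat y)$ tends to $\mathbb P\big(\mathsf g\le\sqrt{\zeta/(1-\zeta)}\big)$.*

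*With arbitrary reports, draw independent labels in $\{\pm1\}$ whose means are the numbers $2\sqrt{\zeta n}\,\hat y_i$ clipped to $[-1,1]$. Their accuracy is at least $(1+\zeta)/2-o_{\mathbb P}(1)$.*

*Proof.* See Appendix E. ∎

For example, take $p=n$, $\beta^2=2$ and $h=1/2$. Each view has $\tau\beta^2=0.4$, well below its threshold of $1$, while $\zeta_M=0.5$.

| Reports | Critical ratio $m/n$ | Alignment at $m=n$ |
|---|---|---|
| Soft | 0.088 | 0.377 |
| Hard | 0.153 | 0.322 |

At $m=n$, the soft consensus has limiting accuracy 78%. One view gives 50%, and spectral clustering of $M$ gives 84%.

We next compare with the unfolding method. The parameters of Lebeau et al. (2024) are $\beta_M^2=\beta^2n/(p+n)$ and $\beta_T^2=mh^2(p+n)/(p+n+m)$. In our normalization, the alignment given by their Theorem 2 reads

$$\zeta_U(\rho)=\Big[\zeta_M-\frac{\beta^2}{\rho^2(1+\beta^2)^3}\Big]^+,\qquad\rho=\lim h^2\sqrt{m/c}.$$

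**Proposition 2 (Weak Views).** *In the formula of Theorem 3, let $h\to0$ and $\gamma\to\infty$ in such a way that*
$$\frac{1+2\kappa}{c\,(1+\omega)}\,h^2\sqrt\gamma\to\rho\in(0,\infty).$$
*Then $\zeta\to\zeta_U(\rho)$.*

*Proof.* See Appendix E. ∎

In this limit, consensus follows the performance curve of the unfolding, with $m$ replaced by

$$m_{\rm eff}=\Big(\frac{2+1/\kappa}{1+\omega}\Big)^2\,\frac mn .$$

Clustering before pooling therefore costs a factor of order $n$ in the number of views. For comparable dimensions, the transitions of the tensor method and of the unfolding occur at $\beta_T=\Theta(1)$ and $\beta_T=\Theta(n^{1/4})$. That of the consensus occurs at $\beta_T=\Theta(n^{1/2})$, strictly before any single view becomes informative.

## 5 Conclusion and Perspectives

Under the nested matrix-tensor model, clusterings whose accuracies all tend to $1/2$ can have an informative consensus. We have found the exact number of views that the spectral consensus requires and the alignment that it reaches, including when only partitions are available.

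Three questions remain open. The first is to treat gains of unequal magnitude and to find the best weighting of the reports. The second is the exact accuracy with hard reports, for which we have the exact alignment but only a lower bound on the accuracy. The third is whether another way of combining the same reports can succeed below $\gamma_2$.

## A Proof of Theorem 1

Let $X$ be as in (4). Denote its largest singular value by $\sigma$ and the corresponding left and right singular vectors by $u_L$ and $u$. Put

$$H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad\psi=\frac1{\sqrt2}\begin{pmatrix}u_L\\u\end{pmatrix},\qquad\sigma_+=1+\kappa,\qquad u_{(j)}=\langle u,v_j\rangle .$$

By (F1) and (5), $\sigma\to\sigma_+$. The function $\phi$ will arise from the matrix

$$D(\lambda)=\begin{pmatrix}\kappa+\tau&-\sqrt{\tau\lambda}\\-\sqrt{\tau\lambda}&1+\kappa\tau\end{pmatrix},\qquad\det D(\lambda)=\tau(\lambda_\star-\lambda),\qquad\phi(\lambda)=(1-\tau)[D(\lambda)^{-2}]_{22}.$$

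We work on the event $\lambda_1\le(\xi+\lambda_\star)/2$, whose complement has exponentially small probability. On this event, $D(\lambda_j)\succeq d_0I$ for all $j$, where $d_0>0$ is a constant.

Given $M$, use its singular vectors as bases. Then $M$ is diagonal and $W$ is still a noise matrix. Changing the signs of row $j$ (if it exists) and column $j$ of $X$ preserves the conditional law of $X$. We obtain the following **sign symmetry**: given $M$ and all the $|u_{(j)}|$, the signs of the $u_{(j)}$ are independent and uniform.

### A.1 The Spectrum Near the Edge

Let $T(z)=\frac1n\sum_\eta(z-\eta)^{-1}$, where the sum runs over the eigenvalues of $H$ other than $\pm\sigma$.

**Lemma 2.** *We have $T(\sigma)\to\sigma_+$. For fixed $\varepsilon>0$ and $0<L\le\varepsilon n$,*
$$\mathbb P\big(T(\sigma+L/n)>\sigma_++3\varepsilon\big)\le Ce^{-L/C}.$$

*Proof.* For $t>0$, the map $X\mapsto X+tu_Lu^\top$ is injective outside a null set. In singular value coordinates, Lebesgue measure has density proportional to $\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{|p-n|}$. The Jacobian of the map is therefore
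$$\exp\Big(n\int_\sigma^{\sigma+t}T(z)\,dz\Big)\ge e^{ntT(\sigma+t)}.$$
By (4), the map multiplies the Gaussian density of $X$ by at least $e^{-nt\|N\|-nt^2/2}$. A change of variables gives

$$\mathbb E\exp\Big(nt\big[T(\sigma+t)-\|N\|-t/2\big]\Big)\le1.\tag{7}$$

Take $t=L/n$. Markov's inequality and the exponential tail of $\|N\|$ give the second claim.

Next, apply Jensen's inequality to (7) and let $t\downarrow0$. This gives $\mathbb ET(\sigma)\le\mathbb E\|N\|=\sigma_++o(1)$. On the other hand, for fixed $z>\sigma_+$, with probability tending to one,
$$T(\sigma)\ge T(z)\to2z\int\frac{d\mu}{z^2-\lambda}+\frac{c-1}z .$$
By (2), this limit tends to $\sigma_+$ as $z\downarrow\sigma_+$. Since $T(\sigma)\ge0$, the two bounds imply that $T(\sigma)\to\sigma_+$ in $L^1$. ∎

### A.2 Soft Reports

**Lemma 3.** *Let $j$ be any index, possibly chosen as a function of $M$.*

*(a) For all $L>0$, we have $\mathbb P(nu_{(j)}^2>L)\le Ce^{-L/C}$.*

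*(b) We have $\mathbb E[nu_{(j)}^2\mid M]-\phi(\lambda_j)\to0$.*

*Proof.* We use the bases in which $M$ is diagonal. Suppose that $j\le p$. Let $J$ be the two indices of $H$ that correspond to row $j$ and column $j$ of $X$, and write
$$H=\begin{pmatrix}H_J&B^\top\\B&H'\end{pmatrix}.$$
The block $H_J$ has zero diagonal and off-diagonal entry $\sqrt{\tau\lambda_j}+\sqrt{1-\tau}\,W_{jj}$. The nonzero entries of $B$ are i.i.d. $\mathcal N(0,(1-\tau)/n)$ and independent of $(M,H')$. Hence, for any matrix $G$ that is a function of $(M,H')$,

$$\mathbb E[B^\top GB\mid M,H']=\frac{1-\tau}n\operatorname{diag}(\operatorname{Tr}_{\rm col}G,\ \operatorname{Tr}_{\rm row}G),\tag{8}$$

where the two traces run over the column and row indices of $X$. For $G=(z-H')^{-1}$, we have $\operatorname{Tr}_{\rm row}G-\operatorname{Tr}_{\rm col}G=(p-n)/z$. Finally, with $V=(1-\tau)\operatorname{diag}(1,\kappa)$,

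$$\sigma_+I-H_J-V=D(\lambda_j)+O(|W_{jj}|).\tag{9}$$

If $j>p$, there is no row $j$ and $\lambda_j=0$. The proof is then the same, with every $2\times2$ matrix replaced by its $(2,2)$ entry and $p-n$ replaced by $p-n+1$.

*(a)* Fix a small $\varepsilon$ and let $1/\varepsilon\le L\le\varepsilon n$. Consider the set of real $z$ such that
$$|z-\sigma_+|\le2\varepsilon,\qquad z\ge\|H'\|+L/n,\qquad\tfrac1n\operatorname{Tr}(z-H')^{-1}\le\sigma_++5\varepsilon .$$
By interlacing and Lemma 2, this set contains $z_L=\sigma+L/n$ except with probability $Ce^{-L/C}$.

The smallest element $z_0$ of the set depends only on $H'$. For $G=(z_0-H')^{-1}$, the bound on the sum of the two traces and the value of their difference show that the right side of (8) is $\preceq V+C\varepsilon I$. Also, $\|G\|\le n/L$ and $\operatorname{Tr}G^2\le Cn^2/L$. The Hanson–Wright inequality then gives, except with probability $Ce^{-L/C}$,
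$$B^\top(z_L-H')^{-1}B\preceq B^\top GB\preceq V+C\varepsilon I .$$
By (9), the Schur complement $z_L-H_J-B^\top(z_L-H')^{-1}B$ is $\succeq\frac{d_0}2I$ if $\varepsilon$ is small and $|W_{jj}|\le\varepsilon$. Consequently,
$$\psi_J\psi_J^\top\preceq\frac Ln\big[(z_L-H)^{-1}\big]_{JJ}\preceq\frac{2L}{nd_0}I .$$
Since $nu_{(j)}^2\le n$, adjusting $C$ gives (a) for all $L$.

*(b)* Let $\psi'$ be the dominant eigenvector of $H'$. Let $R(z)$ be the resolvent $(z-H')^{-1}$ with the term of $\psi'$ removed. To the right of the second eigenvalue of $H'$, it is positive semidefinite and decreasing. We claim that

$$B^\top R(\sigma)B\to V,\qquad\|R(\sigma)\|/n\to0.\tag{10}$$

Put $z_1=\sigma_++\varepsilon$, and now define $z_0$ by $\frac1n\operatorname{Tr}R(z_0)=\sigma_++\varepsilon$. Interlacing gives $\frac1n\operatorname{Tr}R(\sigma)\le T(\sigma)+\frac1{2n\sigma}$. By Lemma 2, with probability tending to one we have $z_0\le\sigma\le z_1$, and so
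$$0\preceq R(\sigma)-R(z_1)\preceq R(z_0)-R(z_1).$$
The last matrix depends only on $H'$. By the Marchenko–Pastur law, its trace divided by $n$ vanishes as $n\to\infty$ and then $\varepsilon\to0$. By (8) and Markov's inequality, its contribution to both quantities in (10) vanishes in the same limit.

The matrix $R(z_1)$ has norm at most $2/\varepsilon$ with probability tending to one. Thus $B^\top R(z_1)B$ concentrates around its mean (8), which tends to $V$ in that limit by (2). This proves (10).

The eigenvector equation for $H$ now gives, for some scalar $\alpha$,
$$\psi_{J^c}=\alpha\psi'+R(\sigma)B\psi_J,\qquad\big(\sigma-H_J-B^\top R(\sigma)B\big)\psi_J=\alpha B^\top\psi'.$$
Both halves of $\psi'$ have norm $1/\sqrt2$. Hence, given $(M,H')$, the vector $\sqrt{2n}\,B^\top\psi'$ has law $\mathcal N(0,(1-\tau)I_2)$. By (9) and (10), $\|\psi_J\|=O_{\mathbb P}(n^{-1/2})$, and therefore
$$\|R(\sigma)B\psi_J\|^2\le\|R(\sigma)\|\,\|B^\top R(\sigma)B\|\,\|\psi_J\|^2\to0 .$$
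It follows that $\alpha^2\to1$ and
$$nu_{(j)}^2-\big[D(\lambda_j)^{-1}\sqrt{2n}\,B^\top\psi'\big]_2^2\to0 .$$
By (a), this convergence also holds in $L^1$. The second term has conditional mean $\phi(\lambda_j)$ given $M$, which proves (b). ∎

By sign symmetry, $\mathbb E[uu^\top\mid M]$ is diagonal in the basis $(v_j)$. Applying (b) to the index with the largest error gives

$$\big\|n\mathbb E[uu^\top\mid M]-\phi(M^\top M)\big\|\to0.\tag{11}$$

### A.3 Quantized Reports

We return to the standard basis. Since $f$ is odd, we may assume that $y=\mathbf 1/\sqrt n$.

Let $u^1,\dots,u^\ell$, with $\ell\le4$, be the singular vectors of distinct views. Put $q_{ab}=\langle u^a,u^b\rangle$ and $t_a=\langle u^a,y\rangle$. Lemma 3(a) gives $\max_j|u^a_{(j)}|=\tilde O(n^{-1/2})$. By sign symmetry and Hoeffding's inequality, $t_a$ and $q_{ab}$ for $a\ne b$ are also $\tilde O(n^{-1/2})$. All variables below are polynomially bounded, so the exceptional events do not affect the estimates of expectations.

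Let $Y$ be the $2\times\ell$ matrix with entries $Y_{ia}=\sqrt n\,u^a_i$, and set
$$\mathcal H(Y)=\sum_{a<b}q_{ab}(Y^\top Y)_{ab}-\frac1{4n}\operatorname{Tr}(YY^\top)^2 .$$

**Lemma 4.** *Let $F(Y)=\prod_eF_e(Y_e)$, where $e$ runs over distinct entries of $Y$. Suppose that each $F_e$ has polynomial growth and is orthogonal, under the standard Gaussian law, to all polynomials of degree less than $d_e$. Put $d=\sum_ed_e$. Then*
$$\mathbb E[F(Y)\mid q,t]=\Pi\prod_e\mathbb E[F_e(\mathsf g)\mathsf g^{d_e}]+\tilde O(n^{-(d+1)/4}),$$
*where $\Pi=\tilde O(n^{-d/4})$ is the coefficient of $\prod_eY_e^{d_e}$ in $e^{\mathcal H(Y)}$.*

*Proof.* The joint law of the $u^a$ is invariant under orthogonal maps that fix $y$. Put $\Gamma=(q_{ab}-t_at_b)_{a,b}$ and
$$\Xi=(I_2-\mathbf 1\mathbf 1^\top/n)^{-1/2}\,(Y-\mathbf 1t^\top)\,\Gamma^{-1/2}.$$
Given $(q,t)$, the matrix $\Xi/\sqrt n$ is a $2\times\ell$ corner of a Haar orthogonal matrix of size $n-1$. The density of $Y$ is therefore proportional to $\det(I_2-\Xi\Xi^\top/n)^{(n-\ell-4)/2}$ (Eaton, 1989).

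The region $\|Y\|>\log n$ is negligible under both this law and the standard Gaussian law. On its complement, expand the logarithm of the determinant. The logarithm of the ratio of the two densities is the sum of a constant, of $\mathcal H(Y)$, and of a series whose coefficients of degree $k\ge1$ are $\tilde O(n^{-(k+1)/4})$. The coefficients of degree $k$ in $\mathcal H$ are $\tilde O(n^{-k/4})$. Normalization forces the constant to be $\tilde O(n^{-1/2})$.

Exponentiate and truncate at degree $d$, with error $\tilde O(n^{-(d+1)/4})$. Under the Gaussian law, $F$ is orthogonal to every monomial of degree at most $d$ other than $\prod_eY_e^{d_e}$. The claim follows. ∎

Write $f(t)=t+r(t)$. The function $r$ is odd and $\mathbb E[\mathsf gr(\mathsf g)]=0$, so it is orthogonal to polynomials of degree less than $3$. The function $r^2-\omega$ is even and centered, so it is orthogonal to those of degree less than $2$. With $r^a=r(\sqrt nu^a)$, we have
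$$n\mathbb E[s_1s_1^\top\mid M]=n\mathbb E[uu^\top\mid M]+A+A^\top+\Omega,$$
$$A=\sqrt n\,\mathbb E[u^1(r^1)^\top\mid M],\qquad\Omega=\mathbb E[r^1(r^1)^\top\mid M].$$

*The matrix $\Omega$.* The views are independent given $M$. Lemma 4 with $d=8$ and with $d=12$ gives
$$\mathbb E(\Omega_{11}-\omega)^4=\mathbb E\prod_{a=1}^4\big(r(Y_{1a})^2-\omega\big)=\tilde O(n^{-2}),$$
$$\mathbb E\,\Omega_{12}^2=\mathbb E\prod_{a=1}^2r(Y_{1a})r(Y_{2a})=\tilde O(n^{-3}).$$
The coordinates are exchangeable. Summing over them shows that $\max_i|\Omega_{ii}-\omega|\to0$ and that the off-diagonal part of $\Omega$ vanishes in Frobenius norm. Hence $\|\Omega-\omega I\|\to0$.

*The matrix $A$.* Here we use four views:
$$\mathbb E\operatorname{Tr}(A^\top A)^2=n^2\sum_{i,j}\mathbb E\big[q_{12}\,q_{34}\,r^2_i\,r^3_i\,r^4_j\,r^1_j\big].$$
Apply Lemma 4 with $d=12$. The terms with $i=j$ contribute $\tilde O(n^{-1})$ in total. For $i\ne j$, compute $\Pi$ by setting the four unused entries of $Y$ to zero. Then $\mathcal H$ splits into a sum over the two rows, and $\Pi=P(q_{23})P(q_{41})$ with $P(q)=q^3/6-q/(2n)$. Thus

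$$\mathbb E\operatorname{Tr}(A^\top A)^2\le Cn^4\,\big|\mathbb E[q_{12}P(q_{41})\cdot q_{34}P(q_{23})]\big|+\tilde O(n^{-1/4}).\tag{12}$$

Condition on $M$, $u^2$, $u^4$ and all the $|u^1_{(j)}|$ and $|u^3_{(j)}|$. The two factors in (12) are then independent. Put $a_j=|u^1_{(j)}|u^2_{(j)}$ and $b_j=|u^1_{(j)}|u^4_{(j)}$. Averaging over the signs of $u^1$ gives
$$\mathbb E\,q_{12}q_{41}=\sum_ja_jb_j,\qquad\mathbb E\,q_{12}q_{41}^3=3\sum_ja_jb_j\sum_jb_j^2-2\sum_ja_jb_j^3 .$$
The sign symmetry of $u^2$ gives $\sum_ja_jb_j=\tilde O(n^{-3/2})$. Also, $\sum_jb_j^2=\tilde O(n^{-1})$ and $\sum_ja_jb_j^3=\tilde O(n^{-3})$. The conditional mean of the first factor is therefore $\tilde O(n^{-5/2})$, and the same holds for the second.

The right side of (12) thus tends to zero, so $\|A\|\to0$. Together with (11), this proves Theorem 1. ∎

## B Concentration of a Report

**Lemma 5.** *For all $M$ in a set of probability tending to one, the conditional law of $s_1$ given $M$ satisfies (3) with $\delta=1/25$, uniformly on that set.*

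*Proof.* We compare a perturbed maximum with a simpler Gaussian problem, in the spirit of Miolane & Montanari (2021). In this proof, $c=p/n$ and expectations are conditional on $M$. Set
$$\mathbf D=\begin{pmatrix}(\kappa+\tau)I_p&-\sqrt\tau M\\-\sqrt\tau M^\top&(1+\kappa\tau)I_n\end{pmatrix}\succeq d_0I .$$
The matrix $M^\top M-Z^\top Z$ has rank at most two. Hence (2) and (F2) give
$$\frac1n\operatorname{Tr}\mathbf D^{-1}=\frac{(1+\tau)\sigma_+}{\tau n}\operatorname{Tr}(\lambda_\star-M^\top M)^{-1}+\frac{c-1}{\kappa+\tau}=\sigma_++O_{\mathbb P}(1/n).$$
Moreover, $\sigma\ge\|N(I-yy^\top)\|$. By (F2) and Gaussian concentration, $\sigma\ge\sigma_+-n^{-0.45}$ except with probability $Ce^{-n^{0.1}/C}$.

We retain those $M$ for which the error in the trace is at most $n^{-1/2}$ and the lower bound on $\sigma$ has overwhelming conditional probability. By Markov's inequality, they form a set of probability tending to one.

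Let $g\sim\mathcal N(0,\frac{1-\tau}nI_{p+n})$, and let $\bar u$ consist of the last $n$ coordinates of $\mathbf D^{-1}g$. Then $\bar u\sim\mathcal N(0,\phi(M^\top M)/n)$. For a $1$-Lipschitz function $\chi:\mathbb R^n\to\mathbb R$ and $\theta=n^{-0.22}$, consider
$$\Lambda=\max_{\|a\|=\|b\|=1}\big\{2a^\top Xb+\theta\chi(b)\big\}\ \ge\ 2\sigma+\theta\chi(u).$$

For unit vectors, $\|ab^\top-a'b'^\top\|_F^2\le\|a-a'\|^2+\|b-b'\|^2$. The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increments has the larger expected maximum (Vitale, 2000). Writing $v=(a,b)$ and completing the square, we get
$$\begin{aligned}\mathbb E\Lambda&\le\mathbb E\max_v\big\{(1+\tau)\sigma_+-v^\top\mathbf Dv+2g^\top v+\theta\chi(b)\big\}\\&\le(1+\tau)\sigma_++\mathbb E\,g^\top\mathbf D^{-1}g+\mathbb E\max_b\big\{\theta\chi(b)-d_0\|b-\bar u\|^2\big\}\\&\le2\sigma_++n^{-1/2}+\theta\,\mathbb E\chi(\bar u)+\theta^2/(4d_0).\end{aligned}$$
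By Gaussian concentration, $\Lambda\le\mathbb E\Lambda+n^{-0.45}$ with overwhelming probability. Applying this to $\chi$ and to $-\chi$ gives, uniformly in $\chi$,

$$|\chi(u)-\mathbb E\chi(\bar u)|\le n^{-1/5}\quad\text{with overwhelming probability.}\tag{13}$$

Now let $\eta=n^{-1/10}$. Choose $C/\eta$-Lipschitz functions $f_\eta$ and $e_\eta$ such that $|f-f_\eta|\le e_\eta\le C$ and $e_\eta$ is supported within distance $2\eta$ of the jumps of $f$. The coordinates of $\sqrt n\bar u$ have variance at least $\phi(0)>0$, so $\mathbb E\|e_\eta(\sqrt n\bar u)\|\le C\sqrt{n\eta}$.

For $0\preceq F\preceq I$, apply (13) to the two $C/\eta$-Lipschitz functions
$$u\mapsto\|e_\eta(\sqrt nu)\|/\sqrt n,\qquad u\mapsto\|F^{1/2}f_\eta(\sqrt nu)\|/\sqrt n .$$
With overwhelming probability, $\|F^{1/2}s_1\|$ is then within $Cn^{-1/20}$ of a constant. Since $\|s_1\|\le C$, the form $s_1^\top Fs_1$ is within $Cn^{-1/20}$ of its own mean. Splitting a general $F$ into its positive and negative parts proves (3). ∎

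## C Proof of Lemma 1

We add the vectors one at a time, as in Chafaï & Tikhomirov (2018). Each addition is compensated so that the resolvent is almost a martingale, as in the method of characteristics (von Soosten & Warzel, 2019).

Assume without loss of generality that $\delta\le1/2$. Put $K=n^{\delta/10}$ and $w'=w+K^{-3}$. With $b=b(w)$, define
$$G_k=\Big(z-\frac{m-k}n\,b\,\Sigma-\sum_{l\le k}s_ls_l^\top\Big)^{-1},\qquad e_k=\frac1n\operatorname{Tr}\Sigma G_k .$$
Then $G_0=\frac wz(w-\Sigma)^{-1}$, $G_m=(z-S)^{-1}$ and $1-e_0=1/b$. One step of the process is

$$\hat G=\Big(G_k^{-1}+\frac bn\Sigma\Big)^{-1},\qquad v=\hat Gs_{k+1},\qquad G_{k+1}=\hat G+\frac{vv^\top}{1-s_{k+1}^\top\hat Gs_{k+1}}.\tag{14}$$

Define $G'_k$ and $e'_k$ in the same way from $w'$.

Call a step *good* if, for both processes, $s_{k+1}$ satisfies the inequality in (3) with $F=\hat G$, $F=\hat G^2$ and $F=\hat Gaa^\top\hat G$. Freeze both processes just before the first step that is not good. The probability of such a step is negligible.

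Also freeze them as soon as $\|G_k\|>K$ or $|e_k-e_0|>K^{-3}$, or the same happens for $G'_k$ or $e'_k$. The estimates below hold before freezing and apply equally to both processes.

**Step 1: the normalized trace of $\Sigma G_k^2$ is bounded.** Near $w$, the function $b$ decreases and $\Psi_n'\ge1/C$. Thus $E=G_k'^{-1}-G_k^{-1}$ satisfies $C^{-1}K^{-3}I\preceq E\preceq CK^{-3}I$. The resolvent identity gives
$$G_k-G'_k=G_kEG_k+O(K^{-3})$$
in operator norm. Multiply by $\Sigma$ and take the normalized trace. Since $|e_k-e'_k|\le CK^{-3}$, we obtain

$$\tfrac1n\operatorname{Tr}\Sigma G_k^2\le C.\tag{15}$$

**Step 2: the drift is small.** We have $G_k=\hat G+\frac bn\hat G\Sigma\hat G+O(K^3/n^2)$, so (15) also holds for $\hat G$. On a good step it follows that $\|v\|\le C$ and
$$(1-s_{k+1}^\top\hat Gs_{k+1})^{-1}=b+O(\eta_k),\qquad\eta_k=|e_k-e_0|+K^{-9}.$$
Let $\mathbb E_k$ denote expectation given $s_1,\dots,s_k$. Since $\mathbb E_k[vv^\top]=\frac1n\hat G\Sigma\hat G$, the leading terms in (14) cancel, and

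$$\pm\,\mathbb E_k[G_{k+1}-G_k]\preceq\frac{C\eta_k}n\hat G\Sigma\hat G+\frac{CK^3}{n^2}I\preceq\frac C{nK}I.\tag{16}$$

**Step 3: $e_k$ stays close to $e_0$.** By (15) and (16), the increments of $e_k$ are $O(1/n)$ and their conditional means are $O(\eta_k/n)$. Azuma's inequality and the discrete Grönwall lemma give, with overwhelming probability,
$$\max_k|e_k-e_0|\le C(K^{-9}+n^{-1/2}\log n)<K^{-3}.$$

**Step 4: the norm stays below $K$.** Fix an even integer $q>10/\delta$, and expand $\operatorname{Tr}G_{k+1}^q$ using (14). A term containing $i\ge2$ factors $vv^\top$ is a bounded multiple of $\prod_{l=1}^iv^\top\hat G^{j_l}v$, where $\sum_lj_l=q-i$. By Hölder's inequality and $\|v\|\le C$, it is at most $Cv^\top(I+\hat G^{q-2})v$ in absolute value.

Convexity also gives $\operatorname{Tr}G_k^q\ge\operatorname{Tr}\hat G^q+q\operatorname{Tr}\hat G^{q-1}(G_k-\hat G)$. Therefore, on a good step,
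$$\operatorname{Tr}G_{k+1}^q\le\operatorname{Tr}G_k^q+q\operatorname{Tr}\hat G^{q-1}(G_{k+1}-G_k)+Cv^\top(I+\hat G^{q-2})v .$$
Taking conditional expectations and using (16),
$$\mathbb E_k\operatorname{Tr}G_{k+1}^q\le\operatorname{Tr}G_k^q+\frac Cn\big(n+\operatorname{Tr}G_k^q\big).$$
The frozen process thus satisfies $\mathbb E\operatorname{Tr}G_m^q\le Cn$. The probability that its norm ever exceeds $K$ is at most $Cn/K^q\to0$. With Step 3, this shows that the probability of freezing tends to zero.

**Step 5: conclusion.** By (16), the total drifts of $a^\top G_ka$ and of $\frac1n\operatorname{Tr}G_k$ are $O(1/K)$. On good steps $\langle a,v\rangle^2\le CK^2n^{-\delta}$, while $\mathbb E_k\langle a,v\rangle^2\le CK^2/n$. The martingale part of $a^\top G_ka$ therefore has variance $O(K^4n^{-\delta})=o(1)$. That of $\frac1n\operatorname{Tr}G_k$ has variance $O(K^4/n)=o(1)$. This proves the two limits.

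Finally, no step changes the number of negative eigenvalues of $G_k^{-1}$. Indeed, adding $\frac bn\Sigma$ moves the eigenvalues by $O(1/n)=o(1/K)$. Subtracting $t\,s_{k+1}s_{k+1}^\top$, for $t\in[0,1]$, multiplies the determinant by $1-t\,s_{k+1}^\top\hat Gs_{k+1}>0$. Comparing $G_0^{-1}=\frac zw(w-\Sigma)$ with $G_m^{-1}=z-S$ gives the eigenvalue count. ∎

## D Proof of Theorems 2 and 3

Given $M$, the reports are i.i.d. By Theorem 1 and Lemma 5, for $M$ in a set of probability tending to one, they satisfy the hypotheses of Lemma 1 with $\|\Sigma-\phi_\omega(M^\top M)\|\to0$.

Put $w_*=\phi_\omega(\xi)$. The largest eigenvalue of $\Sigma$ tends to $w_*$ and the second tends to $\phi_\omega(\lambda_+)$. Lemma 1 therefore applies to every $w>w_c$ with $w\ne w_*$, and $\Psi_n(w)\to\Psi(w)$.

### D.1 Limiting Spectral Distribution

Take $w>\max(w_c,w_*)$. Lemma 1 shows that $\|S\|$ is bounded with probability tending to one, and that $\frac1n\operatorname{Tr}(\Psi(w)-S)^{-1}$ has the limit stated in Theorem 2. Convergence on a half-line beyond the spectrum determines the limiting distribution.

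The equation obtained is the Marchenko–Pastur equation whose population spectrum is the image of $\mu$ under $\phi_\omega$. By Silverstein & Choi (1995), the right edge of its solution is the minimum of $\Psi$ on $(\phi_\omega(\lambda_+),\infty)$, which is $\Psi(w_c)$.

### D.2 Isolated Eigenvalue

By definition, $\Psi(w_*)=w_*(\gamma+\gamma_1)$ and $\Psi'(w_*)=\gamma-\gamma_2$. Thus $\gamma>\gamma_2$ if and only if $w_*>w_c$.

Suppose that $w_*>w_c$, and let $w_c<w_1<w_*<w_2$. By Lemma 1, with probability tending to one, $S$ has exactly one eigenvalue above $\Psi_n(w_1)$ and none above $\Psi_n(w_2)$. Its largest eigenvalue is therefore isolated and tends to $\Psi(w_*)$.

If $w_*\le w_c$, then for each $w>w_c$ there is no eigenvalue above $\Psi_n(w)$. With Theorem 2, this gives $\|S\|\to\Psi(w_c)$.

### D.3 Eigenvector Alignment

For $w>\max(w_c,w_*)$, Lemma 1 gives

$$y^\top(\Psi(w)-S)^{-1}y=\frac w{\Psi(w)}\sum_j\frac{\langle v_j,y\rangle^2}{w-\phi_\omega(\lambda_j)}+o_{\mathbb P}(1).\tag{17}$$

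Suppose first that $w_*>w_c$. On each side of (17), the terms other than that of the dominant eigenvector have a sum that stays bounded as $w\downarrow w_*$. Multiply by $\Psi(w)-\Psi(w_*)$, let $n\to\infty$, and then let $w\downarrow w_*$. We find
$$\langle\hat y,y\rangle^2\to\zeta_M\frac{w_*\Psi'(w_*)}{\Psi(w_*)}=\zeta_M\frac{\gamma-\gamma_2}{\gamma+\gamma_1}.$$

If $w_*\le w_c$, then (17) gives
$$\langle\hat y,y\rangle^2\le\frac w{\Psi(w)}\cdot\frac{\Psi(w)-\Psi(w_c)}{w-w_c}+o_{\mathbb P}(1).$$
The first term vanishes as $w\downarrow w_c$, because $\Psi'(w_c)=0$. ∎

## E Proof of Propositions 1 and 2 and Theorem 4

**Proposition 1.** The lower bound in (1) is immediate. For the upper bound, let $\tilde\mu$ be the probability measure proportional to $(\phi(\xi)-\phi)^{-2}\mu$. Both this weight and $\phi$ are increasing, so $\int\phi\,d\tilde\mu\ge\int\phi\,d\mu=1$. Hence, in $L^2(\tilde\mu)$,
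$$\|\phi+\omega\|\le\|\phi\|+\omega\le(1+\omega)\|\phi\| .$$

For (2), note that $\tau(\lambda_\star-\xi)=(\kappa-\tau\beta^2)(1-\kappa\tau/\beta^2)$. Thus $\phi(\xi)=\Theta((\kappa-\tau\beta^2)^{-2})$, while $\phi$ stays between two positive constants on $[0,\lambda_+]$.

For (3), expanding (6) gives, uniformly on $[0,\xi]$,
$$\phi(\lambda)=1+\tau\,\frac{1+2\kappa}c\,(\lambda-c)+O(\tau^2).$$
Differentiating the identity (2) of Section 2.3 gives
$$\int\frac{d\mu}{(\xi-\lambda)^2}=\frac{\beta^4}{(1+\beta^2)^2(\beta^4-c)} .$$
Substituting both into the definition of $\gamma_2$ proves the claim. ∎

**Proposition 2.** The same expansion gives $\gamma_1=O(1/\tau)=o(\gamma)$. Since $\tau\sim h^2$, part (3) of Proposition 1 gives $\zeta_M\gamma_2/\gamma\to\beta^2/(\rho^2(1+\beta^2)^3)$. ∎

**Theorem 4.** Choose the sign of $\hat y$ so that $\langle\hat y,y\rangle\ge0$.

For soft reports, we follow the invariance argument of Lebeau et al. (2024). The law of $S$ is invariant under conjugation by orthogonal maps that fix $y$. The component of $\hat y$ orthogonal to $y$ therefore has a uniformly distributed direction. We can thus couple $\hat y$ with $g\sim\mathcal N(0,I_n)$ so that
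$$\big\|\hat y-\sqrt\zeta\,y-\sqrt{(1-\zeta)/n}\,g\big\|\to0 .$$
The empirical distribution of the numbers $ny_i\hat y_i$ then tends to $\mathcal N(\sqrt\zeta,1-\zeta)$, which gives the stated accuracy.

For general reports, put $t_i=2\sqrt{\zeta n}\,\hat y_i$. Clipping changes $t_i$ by at most $t_i^2/4$. Given $\hat y$, the expected correlation between the drawn labels and the true labels is therefore at least
$$\frac1n\sum_i\Big(\sqrt n\,y_it_i-\frac{t_i^2}4\Big)=2\sqrt\zeta\,\langle\hat y,y\rangle-\zeta\ \to\ \zeta .$$
The labels are drawn independently, so the correlation concentrates around its conditional mean. The accuracy is at least $(1+\zeta)/2-o_{\mathbb P}(1)$. ∎
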